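# Nonparametric Bayes Risk Estimation Without Densities

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Chen and Fu estimated the Bayes risk by a leave-one-out mean of conditional risks computed from nearest neighbor density estimates. This paper determines how far their assumption of a density can be weakened. The measurements have an arbitrary atomless distribution on Euclidean space, all classes use the same nondecreasing number $k_n$ of neighbors, with $k_n\to\infty$ and $k_n/n\to0$, and a ball of radius $r$ is assigned the volume $r^s$. The estimate is shown to be consistent for all posteriors and losses if and only if $s$ is an integer and the distribution, magnified about a random point, approaches Lebesgue measure on an $s$-plane in probability. If the distribution has a noninteger dimension and this is used for $s$, the two-class error probability is overestimated by a fixed amount for infinitely many $n$, unless the posterior takes only the values $0,1/2,1$. Examples show that consistency can hold on a set of dimension zero and can fail for distributions of full dimension. The main tool is a theorem of the Marstrand–Preiss type that assumes only convergence in probability.**

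## I. Introduction

Let a pattern belong to one of $M$ classes, and let its measurement $X\in\mathbb R^d$ have distribution $\mu$. Write $\rho(x)=(\rho_1(x),\dots,\rho_M(x))$ for the posterior probabilities, and $L(i,j)\in[0,\infty)$ for the loss of deciding $j$ when the class is $i$. The triple $(M,\rho,L)$ will be called a *problem over $\mu$*. Its conditional Bayes risk and its Bayes risk are

$$\gamma_B(x)=\Gamma(\rho(x)),\qquad R_B=E\gamma_B(X),\qquad\text{where }\ \Gamma(\rho)=\min_j\sum_iL(i,j)\rho_i .$$

These definitions require no density. Chen and Fu [1] estimated $\rho$ through class density estimates, averaged the resulting conditional risks, and proved consistency for bounded continuous densities. Their implementation uses the estimate of Loftsgaarden and Quesenberry [2], which divides a number of neighbors by the volume of the ball holding them.

When the measurements obey constraints, $\mu$ is singular. A common remedy is to compute the volume in an estimated intrinsic dimension $s$, which need not be an integer [3], [4].

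This paper finds all atomless $\mu$ and all $s$ for which the method is consistent for every problem, under the conventions of Section II. The answer is that $s$ must be an integer and that $\mu$ must look, near most points, like the uniform distribution on an $s$-plane (Theorem 2). A weak form of the manifold hypothesis is thus necessary as well as sufficient. Estimating $s$ from the unlabeled sample, within fixed positive bounds, does not remove the need for flatness (Theorem 3). For noninteger dimensions a lower bound on the bias is obtained (Theorem 4). Two examples complete the paper.

## II. Risk Estimation from Nearest Neighbor Distances

Throughout, $\mu$ has no atoms, distances are Euclidean, and the $n$ labeled samples are i.i.d. The positive integers $k_n$ are common to all classes and nondecreasing, with $k_n\to\infty$ and $p_n=k_n/n\to0$.

Given $n-1$ samples, let $r_i(x)$ be the distance from $x$ to the $k_n$th nearest sample of class $i$, or $\infty$ if there is none. For an exponent $s>0$ put

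$$\hat\rho_i(x)=\frac{r_i(x)^{-s}}{\sum_j r_j(x)^{-s}},\qquad \gamma_n^0(x)=\Gamma(\hat\rho(x)),\qquad \hat R_n^0=\frac1n\sum_{l=1}^n\gamma_n^0(X_l),$$

where the $l$th term is computed without the $l$th sample. For $s=d$ this is the estimate implemented in [1]. By symmetry, $E\hat R_n^0=E\gamma_n^0(X)$, with $X$ independent of the $n-1$ samples.

The related work falls into three groups.

i) Estimates that count labels among pooled neighbors use no volume, and are consistent for every $\mu$ by Stone's theorem [5]. No estimate of $R_B$ has a distribution-free rate [6].

ii) The consistency theory of volume-based estimates assumes a density on $\mathbb R^d$ [7], [8] or on a manifold [9]. Neighbor distances are known to behave irregularly on particular fractals [10]. I know of no earlier necessary and sufficient condition.

iii) Marstrand [11] proved that if $\mu(B(x,r))/r^s$ has a positive finite limit almost everywhere, then $s$ is an integer. Preiss [12] derived flat tangent measures from almost everywhere convergence of such ratios, including ratios of masses of concentric balls. Integrality has also been derived from a single ratio of radii [13]. Magnifications averaged over scales, and their behavior under a change of center, are studied in [14], [15].

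Statistical consistency yields only convergence in probability, which Example 1 shows to be much weaker than convergence almost everywhere. The new geometric point is that it still forces flatness, with no averaging over long ranges of scales. The proof borrows Gaussian integrals from [12], [16] and an idea from Furstenberg's proof of the Borel density theorem [17]. It does not use Preiss's structure theory.

## III. Reduction to the Radii of Balls

Balls $B(x,r)$ are closed. For $0<p<1$ and $t>0$ define

$$q(x,p)=\min\{r:\mu(B(x,r))\ge p\},\qquad W_x(t)=-\log q(x,e^{-t}).$$

The radius $q$ is positive and 1-Lipschitz in $x$, and $W_x$ is nondecreasing. The *magnification* of $\mu$ at $x$ is the measure

$$\mu^{x,p}(A)=\mu(x+q(x,p)A)/p .$$

Fix a metric for vague convergence of locally finite measures. Let $\mathcal F_m$ be the compact set of Lebesgue measures on $m$-dimensional linear subspaces, normalized to give the unit ball mass one.

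*Definition:* The distribution $\mu$ is *$m$-flat* if $\operatorname{dist}(\mu^{X,p},\mathcal F_m)\to0$ in probability as $p\to0$.

By Lebesgue's differentiation theorem, every distribution with a density on an $m$-dimensional $C^1$ submanifold is $m$-flat.

Two consequences of the Besicovitch covering theorem will be used [18, ch. 2]. First, the $\mu$-average of a bounded measurable function over $B(x,r)$ tends to its value at $x$ as $r\to0$, for $\mu$-almost every $x$. Second, for every Borel set $A$ and $u>0$,

$$\mu\Big\{x:\sup_{r>0}\frac{\mu(A\cap B(x,r))}{\mu(B(x,r))}>u\Big\}\le \frac{C_d\,\mu(A)}u. \tag{1}$$

Since $p_{n+1}\ge p_n\,n/(n+1)$, the first index $n(p)$ with $p_{n(p)}\le p$ satisfies

$$n(p)\to\infty,\qquad p_{n(p)}/p\to1\qquad(p\to0). \tag{2}$$

Thus the sequence $p_n$ passes through every scale.

*Lemma 1:* For $\mu$-almost every $x$ and every $\varepsilon>0$, with probability tending to one,

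$$q\big(x,e^{-\varepsilon}p_n/\rho_i(x)\big)\le r_i(x)\le q\big(x,e^{\varepsilon}p_n/\rho_i(x)\big)\quad\text{if }\rho_i(x)>0,$$

and $r_i(x)\ge q(x,p_n/\varepsilon)$ if $\rho_i(x)=0$.

*Proof:* Take $x$ in the support of $\mu$ such that the averages of $\rho_i$ over closed balls, and hence over open balls, tend to $\rho_i(x)$. For fixed $c>0$ the radius $q(x,cp_n)$ tends to zero. The closed ball of this radius has mass at least $cp_n$, and the open ball has mass at most $cp_n$.

The numbers of class $i$ samples in these balls are binomial, with means at least and at most $(c\rho_i(x)+o(1))k_n$, respectively. Chebyshev's inequality gives the assertions. ∎

## IV. A Rigidity Property of the Radii

Some algebraic notation is needed first. Fix an integer $N$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^d$ of degree at most $N$, with the monomials orthonormal. The operators

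$$\tau_yP(z)=P(y+z),\qquad \sigma_\kappa P(z)=P(\kappa z)$$

act on $\mathcal P$ and on its exterior algebra.

For a measure $\nu$, let $I(\nu)\subset\mathcal P$ consist of the polynomials vanishing on its support. Let $\xi=\xi(\nu)$ be the wedge product of an orthonormal basis of $I(\nu)$, with $\xi=1$ if $I(\nu)=\{0\}$. This is a unit vector, determined up to sign. Put

$$V=V(\nu)=\{y:\tau_y\xi=\xi\}.$$

Then $\tau_yI(\nu)=I(\nu)$ for $y\in V$. The next lemma is an elementary case of the closedness of unipotent orbits [19].

*Lemma 2:* The set $V$ is a linear subspace, $\inf_y\|\tau_y\xi\|>0$, and each set $\{y:\|\tau_y\xi\|\le T\}$ lies within a bounded distance of $V$.

*Proof:* Order the wedge products of monomials by decreasing total degree. In this basis

$$(\tau_y\zeta)_i=\zeta_i+\sum_{l<i}a_{il}(y)\zeta_l,$$

with polynomials $a_{il}$. The first nonzero coordinate of $\xi$ is unchanged by every $\tau_y$, so the infimum is positive.

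Start with $H=\mathbb R^d$. If $\tau_y\xi$ is not constant on $H$, let $i$ be the first coordinate that varies on $H$. Because $\tau_{y+y'}=\tau_{y'}\tau_y$, the function $(\tau_y\xi)_i-\xi_i$ is additive on $H$. It is therefore a nonzero linear form, and its kernel $H'$ contains $V$.

If $y\in H$ and $\tau_y\xi$ stays bounded, then this form stays bounded. Hence $y=y'+y''$ with $y'\in H'$ and $y''$ bounded, and $\tau_{y'}\xi=\tau_{-y''}\tau_y\xi$ stays bounded as well. Replace $H$ by $H'$ and repeat. The process ends with $H=V$. ∎

*Lemma 3:* Let $\lambda>1$, $s>0$, and $N>s+3$. Let $\nu$ be locally finite, write $v(r)=\nu(B(0,r))$, and suppose that

$$v(\lambda r)=\lambda^sv(r)\ \text{ for all }r>0,\qquad v(1-)\le1\le v(1), \tag{3}$$

$$\nu(B(y,r))=v(r)\ \text{ for $\nu$-almost every $y$ and all }r>0, \tag{4}$$

$$\liminf_{R\to\infty}\epsilon(R)=0,\quad\text{where }\ \epsilon(R)=R^{-s-2}\int_{B(0,R)}\operatorname{dist}(z,V)^2\,d\nu(z). \tag{5}$$

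Then $s=\dim V$ and $\nu\in\mathcal F_s$.

*Proof:* Let $m=\dim V$, and let $K$ be the support of $\nu$. By (3), $v(r)\asymp r^s$ and $0\in K$. For $\beta>0$ put

$$F_\beta(x)=\int e^{-\beta|z-x|^2}d\nu(z),\qquad f(\beta)=F_\beta(0),\qquad J(\beta)=\int \operatorname{dist}(z,V)^2e^{-\beta|z|^2}d\nu(z).$$

By (3), $f(\beta/\lambda^2)=\lambda^sf(\beta)$. Thus $f(\beta)\asymp\beta^{-s/2}$, and the function $g(\beta)=-2\beta f'(\beta)/f(\beta)$ satisfies $g(\lambda^2\beta)=g(\beta)$.

By (4) and continuity, $F_\beta-f(\beta)$ vanishes on $K$. As $\beta\to0$, its derivatives of order $N+1$ are $O(\beta^{(N+1-s)/2})$ on bounded sets. Its Taylor polynomial of degree $N$ at the origin is therefore $O(\beta^{(N+1-s)/2})$ at each fixed point of $K$.

Every $P\in I(\nu)$ vanishes on $V$, since $\tau_yP\in I(\nu)$ for $y\in V$ and $0\in K$. Let $\Delta_V$ denote the Laplacian along $V$. The functional $P\mapsto\Delta_VP(0)$ vanishes on $I(\nu)$. Since $\mathcal P$ is finite dimensional, this functional is a finite linear combination of evaluations at points of $K$. Applying it to the Taylor polynomial gives

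$$\Delta_VF_\beta(0)=O(\beta^{(N+1-s)/2}).$$

Direct differentiation gives $\Delta_VF_\beta(0)=-4\beta^2f'(\beta)-2m\beta f(\beta)-4\beta^2J(\beta)$. After division by $2\beta f(\beta)$,

$$g(\beta)-m-2\beta J(\beta)/f(\beta)=O(\beta^{(N-1)/2}). \tag{6}$$

Let $A>1$ and $A\le\beta R^2\le\lambda^2A$. Splitting the integral $J$ at $|z|=R$ gives

$$\beta J(\beta)/f(\beta)\le CA^{1+s/2}\epsilon(R)+Ce^{-A/2},$$

with $C$ independent of $A$ and $R$. This range of $\beta$ covers a full period of $g$. Let $R\to\infty$ along a sequence realizing (5), and then let $A\to\infty$. It follows from (6) that $g\equiv m$. Hence $f(\beta)=f(1)\beta^{-m/2}$ and $s=m$.

Now (6) gives $J(\beta)=O(\beta^{(N-3-s)/2})\to0$ as $\beta\to0$. Since $J$ is nonnegative and nonincreasing, it vanishes identically. Thus $K\subset V$.

Uniqueness of Laplace transforms and (3) give $v(r)=r^m$. By (4), every ball of radius $r$ has mass at most $(2r)^m$, so $\nu$ has a density with respect to normalized Lebesgue measure on $V$. By (4) again, the density takes only the values 0 and 1 almost everywhere. As $v(r)=r^m$, it equals 1 almost everywhere. ∎

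Condition (5) cannot be omitted: surface measure on the cone $z_4^2=z_1^2+z_2^2+z_3^2$, suitably normalized, satisfies (3) and (4) [12]. The next proof shows that (5) is automatic when the center of magnification is random.

*Theorem 1:* Let $\mu_j$ be atomless distributions on $\mathbb R^d$, let $X_j\sim\mu_j$, and let $W_j$ be the function $W_{X_j}$ for $\mu_j$. Let $t_j\to\infty$ and $\theta_j\to\theta\in(0,\infty)$. Let $s_j$ be random variables, possibly dependent on $X_j$, with values in a fixed compact interval $S\subset(0,\infty)$. Suppose that for every $\ell>0$

$$\int_{t_j-\ell}^{t_j+\ell}E\min\{1,\,|W_j(t+\theta_j)-W_j(t)-\theta_j/s_j|\}\,dt\to0. \tag{7}$$

Then the magnifications $\nu_j=\mu_j^{X_j,\exp(-t_j)}$ satisfy

$$\min_{m\in\{1,\dots,d\}}\big\{|s_j-m|+\operatorname{dist}(\nu_j,\mathcal F_m)\big\}\to0\quad\text{in probability.}$$

*Proof:* It suffices to prove the conclusion along a subsequence of any given subsequence. Fix $N>3+\max S$.

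*Step 1: A limit satisfying (3).* Put $Q_j(c)=\inf\{r:\nu_j(B(0,r))\ge c\}$, so that $Q_j(1)=1$. By (7), along a subsequence, for almost every $c>0$ and every integer $l\ge1$,

$$\log\frac{Q_j(e^{l\theta_j}c)}{Q_j(c)}-\frac{l\theta_j}{s_j}\to0\quad\text{in probability.} \tag{8}$$

Taking one such $c\ge1$ and a large $l$ shows that $\nu_j(B(0,T))$ is bounded in probability for each $T$. Thus $(\nu_j,s_j)$ is tight. Pass to a limit in law $(\nu,s)$, and define $Q$ from $\nu$ in the same way.

In a Skorokhod representation, $Q_j(c_j)\to Q(c)$ whenever $c_j$ tends to a continuity point $c$ of $Q$. So (8) gives, almost surely, $Q(e^\theta c)=\lambda Q(c)$ for almost every $c$, where $\lambda=e^{\theta/s}$. Since $v(r)$ is the length of $\{c>0:Q(c)\le r\}$, the first part of (3) follows. The second part is inherited from $\nu_j$.

Hence $\nu$ lies almost surely in the closed set $\mathcal U$ of measures satisfying (3) for some $s\in S$ and $\lambda=e^{\theta/s}$. All measures in $\mathcal U$ have infinite mass.

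*Step 2: Moving the center.* Fix $R\ge2$. Given $X_j$, draw $U_j$ from the distribution proportional to $(R-|z|)_+\nu_j(dz)$. Let $X_j'$ be the point of the original space corresponding to $U_j$.

The conditional law of $X_j'$ is a mixture of normalized restrictions of $\mu_j$ to balls centered at $X_j$. By (1),

$$\Pr\{X_j'\in A\}\le\int_0^1\min\{1,C_d\mu_j(A)/u\}\,du\le2\sqrt{C_d\mu_j(A)}.$$

The magnification $\nu_j'$ at $X_j'$, with the same mass $e^{-t_j}$, equals $\nu_j(U_j+\kappa_j\,\cdot)$ for some $0<\kappa_j\le R+1$. By the last display, $\nu_j'$ is tight. Take a subsequential limit in law $(\nu,U,\kappa,\nu')$ of $(\nu_j,U_j,\kappa_j,\nu_j')$.

Given $\nu$, the law of $U$ is proportional to $(R-|z|)_+\nu(dz)$. Moreover, for every Borel set $\mathcal A$ of measures,

$$\Pr\{\nu'\in\mathcal A\}\le2\sqrt{C_d\Pr\{\nu\in\mathcal A\}}. \tag{9}$$

For closed $\mathcal A$ this follows from the portmanteau theorem applied to shrinking neighborhoods. The general case follows by inner regularity. The right side of (9) does not depend on $R$.

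In particular, $\nu'\in\mathcal U$ almost surely. If $\kappa$ were zero, the total mass of $\nu'$ would be at most $\nu(B(U,1))<\infty$. So $\kappa>0$ and $\nu'=\nu(U+\kappa\,\cdot)$. Comparing large balls shows that $\nu'$ and $\nu$ have the same $s$, and hence the same $\lambda$. Therefore

$$\nu(B(U,r))=\lambda^{-ls}\nu(B(U,\lambda^lr))\le v(r+\lambda^{-l}|U|)\to v(r)\qquad(l\to\infty).$$

The reverse inequality follows by exchanging the two centers. Since $R$ is arbitrary, (4) holds almost surely.

The normalization of $\nu'$ now reads $v(\kappa-)\le1\le v(\kappa)$. Together with (3), this gives $1/\lambda\le\kappa\le\lambda$.

*Step 3: Verification of (5).* Put $D(\nu)=1/\inf_y\|\tau_y\xi(\nu)\|$, which is finite by Lemma 2. It is a Borel function on $\mathcal U$, because $I(\nu)$ is the kernel of the quadratic form $\int P^2e^{-|z|^2}d\nu$.

Write $\xi=\xi(\nu)$. The vector $\xi(\nu')$ is proportional to $\sigma_\kappa\tau_U\xi$, and $\tau_{-U/\kappa}\sigma_\kappa\tau_U\xi=\sigma_\kappa\xi$. Hence

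$$D(\nu')\ge\frac{\|\sigma_\kappa\tau_U\xi\|}{\|\sigma_\kappa\xi\|}\ge c\,\|\tau_U\xi\|,$$

where $c>0$ depends only on $d,N,\theta,S$.

By (9), $D(\nu')$ is bounded in probability, uniformly in $R$. So is $\|\tau_U\xi\|$, and by Lemma 2 so is $\operatorname{dist}(U,V(\nu))$. This distance is at most $R$, and consequently

$$R^{-2}E\operatorname{dist}(U,V(\nu))^2\to0\qquad(R\to\infty).$$

On $B(0,R/2)$, the conditional density of $U$ with respect to $\nu$ is at least $1/(2v(R))$. Fatou's lemma now gives (5) almost surely.

By Lemma 3, almost surely $s\in\{1,\dots,d\}$ and $\nu\in\mathcal F_s$. This proves the theorem. ∎

## V. Asymptotic Properties of $\hat R_n^0$

Since $\hat R_n^0$ is bounded, convergence in probability and convergence in any mean are equivalent for it.

*Theorem 2:* Let $\mu$ and $k_n$ be as in Section II, and let $s>0$. The following are equivalent.

i) $\hat R_n^0\to R_B$ in probability for every problem over $\mu$.

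ii) $E\hat R_n^0\to R_B$ for the two problems with the $(0,1)$ loss and the constant posteriors $(2/3,1/3)$ and $(1/2,1/4,1/4)$.

iii) $s\in\{1,\dots,d\}$ and $\mu$ is $s$-flat.

*Proof:* Suppose first that $\mu$ is $m$-flat. Then $q(X,cp)/q(X,p)\to c^{1/m}$ in probability for every $c>0$. By monotonicity, the convergence is locally uniform in $c$. Lemma 1 gives $q(X,p_n)/r_i(X)\to\rho_i(X)^{1/m}$ in probability, and so

$$\hat\rho_i(X)\to\frac{\rho_i(X)^{s/m}}{\sum_j\rho_j(X)^{s/m}}\quad\text{in probability.} \tag{10}$$

For $s=m$ it follows that $E|\hat R_n^0-n^{-1}\sum_l\gamma_B(X_l)|\to0$. The law of large numbers shows that iii) implies i). Clearly i) implies ii).

Now assume ii). Let $\theta=\log2$, $0<\varepsilon<\theta/4$, and $W=W_X$. Define

$$y_t=e^{-s[W(t+\theta)-W(t)]},\qquad y_t^\pm=e^{-s[W(t+\theta\mp\varepsilon)-W(t\pm\varepsilon)]},$$

so that $y_t^-\le y_t\le y_t^+\le1$.

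The two problems have $h=1$ and $h=2$ minority classes, each of probability $1/(2+h)$. By (2), choose $n$ with $(2+h)p_n\sim e^{-t}$. By Lemma 1, each ratio $(r_1/r_i)^s$ with $i>1$ lies in $[y_t^-,y_t^+]$ with probability tending to one. On this event

$$1-\gamma_n^0(X)=\Big(1+\sum_{i>1}(r_1/r_i)^s\Big)^{-1}.$$

Hence ii) gives, as $t\to\infty$,

$$\Big|E\frac1{1+hy_t}-\frac2{2+h}\Big|\le hE(y_t^+-y_t^-)+o(1),\qquad h=1,2.$$

The identity

$$\frac8{1+2y}-\frac9{1+y}+2=\frac{(2y-1)^2}{(1+y)(1+2y)}$$

then yields

$$E(2y_t-1)^2\le150\,E(y_t^+-y_t^-)+o(1). \tag{11}$$

Fix $t_0$ and put $G(u)=\exp\{-s|W(u)-W(t_0+\theta/2)|\}$. This function takes values in $[0,1]$ and is monotone on each side of $t_0+\theta/2$. For $t_0\le t\le t_0+\theta/4$,

$$y_t^\pm=G(t\pm\varepsilon)\,G(t+\theta\mp\varepsilon).$$

Each factor contributes at most $2\varepsilon$ to the integral of $y_t^+-y_t^-$ over this interval. Integrate (11), let $t_0\to\infty$, and then let $\varepsilon\to0$. The result is

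$$\int_{t_0}^{t_0+\theta/4}E(2y_t-1)^2dt\to0.$$

Thus (7) holds with $\mu_j=\mu$, $s_j=s$, $\theta_j=\theta$, and any $t_j\to\infty$. Theorem 1 gives iii). ∎

*Corollary 1:* If i) fails for one sequence $k_n$ allowed in Section II, it fails for all of them.

Next let the exponent be estimated. At each deleted point, replace $s$ by a function $\hat s_n$ of that point and of the other measurements, symmetric in the latter. It may depend on $\mu$, but not on the labels or on the problem. A local dimension estimate such as that of [3], clipped to a fixed interval, is of this kind.

*Theorem 3:* Let $\hat s_n$ take values in a fixed compact subinterval of $(0,\infty)$. Suppose that $E\hat R_n^0\to R_B$ for every three-class problem over $\mu$, with arbitrary loss. Then, in probability,

$$\operatorname{dist}(\hat s_n,\{1,\dots,d\})\to0\quad(n\to\infty),\qquad \operatorname{dist}(\mu^{X,p},\mathcal F_1\cup\dots\cup\mathcal F_d)\to0\quad(p\to0).$$

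*Proof:* Take a constant positive posterior $(\eta_1,\eta_2,\eta_3)$. Let $L(i,j)=1/\eta_i$ if $i\equiv j+1\pmod3$, and $L(i,j)=0$ otherwise. Then $\Gamma(\rho)=\min_i\rho_i/\eta_i$ has its unique maximum at $\rho=\eta$. The hypothesis therefore forces $\hat\rho(X)\to\eta$, and so $\hat s_n\log(r_2/r_1)\to\log(\eta_1/\eta_2)$, in probability.

Given $c>2$, apply this with $\eta_1=e^{\mp\varepsilon}/c$ and $\eta_2=e^{\pm\varepsilon}/(2c)$, for small $\varepsilon$. By Lemma 1, the two choices bound $q(X,2cp_n)/q(X,cp_n)$ from below and from above. The joint law of this ratio and $\hat s_n$ does not depend on the problem. Hence

$$\log\frac{q(X,2cp_n)}{q(X,cp_n)}-\frac{\log2}{\hat s_n}\to0\quad\text{in probability.}$$

Truncate the absolute value at one, take expectations, and integrate over $1\le\log c\le2a$. The integral tends to zero for every fixed $a$. It therefore does so for some nondecreasing $a=a_n\to\infty$ with $e^{2a_n}p_n\to0$.

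This gives (7) at the masses $p_n'=e^{a_n}p_n$, and at any masses asymptotic to a subsequence of them. The sequence $p_n'$ also has property (2). Both conclusions now follow from Theorem 1. ∎

For instance, suppose that $\mu(B(x,r))\asymp r^D$ uniformly on the support for small $r$, with $D$ not an integer, as for the natural measure on the Sierpiński gasket. Every limit of magnifications then has $v(r)\asymp r^D$ and is not flat. So no such dimension estimate restores consistency for all problems.

The last theorem concerns an individual problem. Say that $\mu$ has *dimension* $s$ if $\log\mu(B(x,r))/\log r\to s$ as $r\to0$, for $\mu$-almost every $x$.

*Theorem 4:* Let $s\in(0,d)$ be a noninteger, and let $0<a<1/4$. There is a constant $c=c(d,s,a)>0$ with the following property. If $\mu$ has dimension $s$ and the exponent $s$ is used, then every two-class problem over $\mu$ with the $(0,1)$ loss satisfies

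$$\limsup_{n\to\infty}E\hat R_n^0\ \ge\ R_B+c\,\Pr\{a\le\gamma_B(X)\le\tfrac12-a\}.$$

*Proof:* Put $Z_x(t)=sW_x(\max\{t,1\})$, and write $\langle\,\cdot\,\rangle_T=T^{-1}\int_1^T(\cdot)\,dt$. For almost every $x$, $Z_x(t)/t\to1$, and hence

$$\langle Z_x(t+u')-Z_x(t+u)\rangle_T\to u'-u\quad\text{for all }u,u'. \tag{12}$$

Let $\phi(z)=1/(1+e^z)$. The set $\Theta=\phi^{-1}([a,\frac12-a])$ is a compact subinterval of $(0,\infty)$. Define

$$\Delta_x(t,\theta)=Z_x(t+\theta)-Z_x(t),\qquad H_T(x,\theta)=\langle(\theta-\Delta_x(t,\theta))_+\rangle_T.$$

*Step 1: A uniform fluctuation.* There is $\delta=\delta(d,s,a)>0$ such that, for all $\mu$ of dimension $s$ and all $\theta\in\Theta$,

$$\liminf_{T\to\infty}EH_T(X,\theta)\ge\delta. \tag{13}$$

Otherwise take $\mu_j$ and $\theta_j\to\theta\in\Theta$ for which the left side tends to zero. By (12), $\langle|\Delta_x-\theta_j|\rangle_T=2H_T+o(1)$ for almost every $x$. Bounded convergence gives positive $\varepsilon_j\to0$ and $T_j\ge1/\varepsilon_j$ with

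$$\langle E\min\{1,|\Delta_{X_j}(t,\theta_j)-\theta_j|\}\rangle_{T_j}\le\varepsilon_j.$$

Some interval of length $\varepsilon_j^{-1/2}$ in $[T_j/2,T_j]$ then carries an integral $O(\varepsilon_j^{1/2})$. Its midpoint $t_j$ satisfies (7) with $s_j=s$. By Theorem 1, $s$ is an integer, which is a contradiction.

*Step 2: Localization.* Where $\gamma_B(x)>0$, put $\theta(x)=\phi^{-1}(\gamma_B(x))$. Let $\Omega=\{x:\theta(x)\in\Theta\}$. Partition $\Omega$ into finitely many sets $A$, on each of which $\theta(x)$ is within $\varepsilon$ of a constant in $\Theta$. Discard those of measure zero.

Let $Z^A$ be the function $Z$ for the conditional distribution $\mu(\cdot\mid A)$, and let $u=-\log\mu(A)$. By differentiation, for almost every $x\in A$ and every $\varepsilon'>0$,

$$Z_x(t+u-\varepsilon')\le Z_x^A(t)\le Z_x(t+u)\quad\text{for large }t.$$

Thus $\mu(\cdot\mid A)$ has dimension $s$, and by (12) its function $H_T$ differs from that of $\mu$ by $o(1)$. Also by (12), changing $\theta$ by at most $\varepsilon$ changes $H_T$ by at most $2\varepsilon+o(1)$. Apply (13) to each $\mu(\cdot\mid A)$, sum, and let $\varepsilon\to0$. This gives

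$$\liminf_{T\to\infty}E[H_T(X,\theta(X));X\in\Omega]\ge\delta\mu(\Omega). \tag{14}$$

*Step 3: The bias.* Take $n=n(e^{-t})$ as in (2). Suppose that $\gamma_B(x)>0$, and put $t'=t+\log\gamma_B(x)$. By Lemma 1, with probability tending to one, both numbers $-s\log r_i(x)$ lie between $Z_x(t'-\varepsilon)$ and $Z_x(t'+\theta(x)+\varepsilon)$.

Now $\gamma_n^0=\phi(s|\log r_1-\log r_2|)$, and $\phi$ is decreasing, bounded, and Lipschitz. Averaging over $t$, using (12), and letting $\varepsilon\to0$ gives

$$\limsup_nE\hat R_n^0\ge\liminf_TE\big[\langle\phi(\Delta_X(t,\theta(X)))\rangle_T;\ \gamma_B(X)>0\big]. \tag{15}$$

Since $\phi''>0$ on $(0,\infty)$, there is $c_1=c_1(a)>0$ such that, for all $z,\theta\ge0$,

$$\phi(z)\ge\phi(\theta)+\phi'(\theta)(z-\theta)+c_1\mathbf 1\{\theta\in\Theta\}(\theta-z)_+^2.$$

Insert $z=\Delta_x(t,\theta(x))$ and $\theta=\theta(x)$. By (12), the average of the linear term tends to zero for almost every $x$, and all the other terms are bounded. Bounded convergence, the Cauchy–Schwarz inequality, and (14) show that the right side of (15) is at least $R_B+c_1\delta^2\mu(\Omega)$. ∎

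## VI. Examples

Both examples come from one construction. Let $w_j=2^{-dm_j}$, with integers $0=m_0<m_1<\cdots$. Generation 0 is the unit cube, with mass one.

At step $j$, cut each cube of generation $j-1$ into equal cubical cells of mass $w_j$. Some cubes of generation $j-1$ are *marked*. In a marked cube, each cell is replaced by a smaller concentric cube carrying the same mass. In an unmarked cube the cells are kept. The resulting cubes form generation $j$. The limit is an atomless distribution $\mu$ that gives no mass to cell boundaries.

*Example 1 (Consistency in dimension zero):* There is a distribution on a compact set of Hausdorff dimension zero for which the original estimate, with $s=d$, is consistent for every problem.

Take $m_j=j^2$. For each $l\ge0$, divide the cubes of generation $2^l-1$ into $2^l$ equal groups. At the steps $2^l\le j<2^{l+1}$, mark the descendants of these groups in turn, and shrink their cells to side at most $w_j^{\,j}$.

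For each $l$, the cubes shrunk at these steps cover the support. The sum of the $\alpha$th powers of their sides is at most $\sum_{j\ge2^l}w_j^{j\alpha-1}$, which tends to zero for every $\alpha>0$. So the support has dimension zero.

Let $\sqrt{w_jw_{j+1}}\le p\le\sqrt{w_{j-1}w_j}$. With probability tending to one, the cube $C$ of generation $j-1$ containing $X$ is unmarked. In that case $\mu$ gives mass $w_{j+1}$ to every cell of a regular grid on $C$.

Put $h=\operatorname{side}(C)(p/w_{j-1})^{1/d}$. The mesh of the grid is $o(h)$, and $h=o(\operatorname{side}(C))$. Hence $\mu(x+h\,\cdot)/p$ approaches Lebesgue measure, except for $x$ in a boundary layer holding a vanishing fraction of the mass of $C$. Thus $\mu$ is $d$-flat, and Theorem 2 applies.

Here $q(x,2p)/q(x,p)\to2^{1/d}$ in probability. Pointwise convergence to this limit fails at almost every $x$, since it would give local dimension $d$. The almost everywhere theorems of [11], [12] therefore do not cover this distribution.

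*Example 2 (Failure close to a bounded density):* Let $\omega(r)\to\infty$ as $r\to0$, however slowly. There is a distribution with $\mu(B(x,r))\le r^d\omega(r)$, for all $x$ and all small $r$, such that

$$\liminf_nE\hat R_n^0=0.$$

This holds for every fixed $s$, every $k_n$ allowed in Section II, and every two-class problem with the $(0,1)$ loss and $\rho_1\ne1/2$ almost everywhere. The Bayes risk of such a problem can be arbitrarily close to $1/2$.

Mark every cube, and at step $j$ shrink the cells by the factor $j+1$. If $h_j$ is the side of a cell before shrinking, then $w_j=(j!\,h_j)^d$. For $h_{j+1}\le r<h_j$, the cells of step $j+1$ that meet $B(x,r)$ lie in a cube of side $4r$. Hence

$$\mu(B(x,r))\le(4\,(j+1)!)^d\,r^d.$$

This is at most $r^d\omega(r)$ if each $m_j$ is chosen large enough.

On the support, $q(x,w_j)\le\sqrt d\,h_j/(j+1)$, whereas $q(x,p)\ge h_j/2$ for $p>w_j$. By (2), choose $n_j$ with $p_{n_j}\sim w_j/2$. Lemma 1 shows that, with probability tending to one, the locally more probable class has radius at most $\sqrt d\,h_j/(j+1)$ and the other class has radius at least $h_j/2$. Thus $E\hat R_{n_j}^0\to0$.

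At these same sample sizes, the plug-in rule agrees with the Bayes rule with probability tending to one. Leave-one-out error counting therefore converges to $R_B$ along $n_j$, while the mean of the conditional risks converges to zero.

## VII. Conclusions

For atomless distributions, Euclidean distance, and a common nondecreasing number of neighbors, the density assumption of [1] can be weakened to flatness in probability and no further. Flatness is possible only in integer dimensions, and it is not determined by the size of the support.

The constant in Theorem 4 comes from compactness and is not explicit. Other norms are not treated. It also remains open whether two-class problems with the $(0,1)$ loss alone force flatness.

The results bear on both applications proposed in [1].

*1) Feature selection:* If features having a joint density are each listed twice and the ambient dimension is used, then (10) applies with $s=2m$. In a two-class problem a conditional error of $0.2$ is then reported as about $0.059$. Minimizing the estimate can therefore reward redundancy. Theorem 4 shows that substituting the true dimension does not in general remove the bias when that dimension is fractional.

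*2) Separability of clusters:* In Example 2, tight clusters of about $2k_n$ samples make two almost indistinguishable classes appear perfectly separated. A small value of $\hat R_n^0$ should therefore be checked against the error count.
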